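\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\bT}{\overline{\mathcal T}}
\newcommand{\Po}{\mathcal P}
\newcommand{\Ha}{\mathcal H}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\fu}{\underline{f}}
\newcommand{\su}{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title[Error estimates for a monotone probabilistic scheme]{A direct proof of
error estimates for a monotone probabilistic scheme for
Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the monotone probabilistic time discretization of finite horizon
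Hamilton-Jacobi-Bellman equations due to Akian and Fodjo (2018). For bounded
Lipschitz data, and bounded uniformly continuous parameters of the scheme, they
showed that the error with time step $h$ lies between $-Ch^{1/10}$ and
$Ch^{1/4}$. Their proof relies on a theorem of Barles and Jakobsen (2007), hence
on switching systems. Here, we obtain both bounds by comparing the scheme with
one auxiliary Euler scheme, whose coefficients are shaken in the sense of Krylov.
The comparison is made in discrete time, by Taylor expansions and second moment
computations. With no additional assumption, it gives the exponent $1/8$ in place
of $1/10$.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the control, over a finite horizon $T$, of a diffusion
\[ d\xi_s=f^{\alpha_s}(\xi_s)\,ds+\sigma^{\alpha_s}(\xi_s)\,dW_s \]
in $\R^d$, driven by a $d$-dimensional Brownian motion. A control value
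$\alpha=(m,u)$ has a component $m$ in a finite set $\mathcal M$ and a component
$u$ in a set $\mathcal U\subset\R^p$. We put $\A=\mathcal M\times\mathcal U$.
The controller earns a running reward $\ell^\alpha(x)$ and a final reward
$\psi(x)$, both discounted at the rate $\delta^\alpha(x)$. With the Hamiltonians
\[ \Ha^\alpha[\phi]:=\tfrac12\tr\big(\sigma^\alpha(\sigma^\alpha)\tp D^2\phi\big)
+f^\alpha\cdot D\phi-\delta^\alpha\phi+\ell^\alpha,\qquad
\Ha[\phi]:=\sup_{\alpha\in\A}\Ha^\alpha[\phi], \]
the Hamilton-Jacobi-Bellman (HJB) equation of the problem reads
\begin{equation}\label{HJB}
-\partial_t v-\Ha[v]=0\quad\text{in }[0,T)\times\R^d,\qquad v(T,\cdot)=\psi .
\end{equation}
When the data are bounded and Lipschitz continuous in $x$, uniformly in $\alpha$,
this equation has a unique bounded continuous viscosity solution $v$, see for
instance~\cite{BJ}. This uniqueness, which is needed to state an error estimate,
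is the only result on~\eqref{HJB} that we take from the literature.

In~\cite{FTW}, Fahim, Touzi and Warin discretized~\eqref{HJB} in time by
expressing derivatives as weighted expectations along an uncontrolled diffusion.
Their scheme is monotone only under a strong restriction on the matrices
$\sigma^\alpha$. In~\cite{AF17,AF}, Akian and Fodjo relaxed this restriction by
changing the weights. For the solution $v^h$ of the resulting scheme with time
step $h$, the main estimate of~\cite{AF} (Corollary~4.10 there) is
\begin{equation}\label{AFbound}
-Ch^{1/10}\le v^h-v\le Ch^{1/4}.
\end{equation}

Upper bounds of this type come from Krylov's method~\cite{K00}: one shakes the
coefficients and mollifies, which produces a smooth supersolution. The lower
bound is the difficult one. Indeed, the weights of the scheme are only uniformly
continuous in $x$, so no Lipschitz estimate of $v^h$ is at hand, and the roles of
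the equation and of the scheme cannot be exchanged.

Two general ways around this difficulty are known. In~\cite{BJ}, Barles and
Jakobsen approximate $\A$ by a finite set and the equation by a switching system.
They need regularity and continuous dependence results for such systems, and a
convergence rate as the switching cost vanishes, before shaking and mollifying
the system. Their theorem is the one applied in~\cite{FTW,AF}, and the same
approach is used in recent work such as~\cite{XY}. In~\cite{K99}, Krylov instead
compares the control problem with the one in which the control is frozen on small
time intervals, and then applies on each interval an error estimate for linear
equations. Jakobsen, Picarelli and Reisinger sharpened the first of these steps,
and recovered in this way the exponent $1/10$~\cite[Section~3.1]{JPR}.

In~\cite{Tan}, Tan interpreted the scheme of~\cite{FTW} as a discrete time
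control problem, in the spirit of Kushner and Dupuis~\cite{KD}. Using a strong
invariance principle as Dolinsky did in~\cite{Dol}, he obtained the rate
$h^{1/8}$ when the drift and the covariance are themselves the control and range
over a compact convex set, so that they do not depend on the state.

Here, we prove that
\begin{equation}\label{main}
-Ch^{1/8}\le v^h-v\le Ch^{1/4}
\end{equation}
for bounded Lipschitz data, when the parameters of the scheme are bounded and
continuous and satisfy the monotonicity condition of~\cite{AF}
(Corollary~\ref{cor-main}). These assumptions are all among those under
which~\eqref{AFbound} was obtained, and~\eqref{main} implies~\eqref{AFbound}. The
proof has one auxiliary object, the solution $U^\eps$ of a Gaussian Euler scheme
with time step $\eps^4$, with coefficients shaken by $\eps$, and with variance
multiplied by $1+\eps^2$. We show that
\[ v^h\le U^\eps+C\eps\ \text{ if }h\le\eps^4,\qquad
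v^h\ge U^\eps-C\eps\ \text{ if }h\le\eps^8 . \]
The first inequality is obtained by mollifying $U^\eps$. For the second one, we
drive a step of the Euler scheme by the accumulated noise of the scheme
of~\cite{AF}. This noise is almost Gaussian, and the excess of variance supplies
the smoothing needed to quantify it. Letting $h\to0$ gives $|U^\eps-v|\le C\eps$,
and~\eqref{main} follows. Thus we need no switching system, no stochastic
calculus, and no regularity or continuous dependence estimate for a partial
differential equation.

Several ingredients are borrowed. Shaking the coefficients and freezing the
control are Krylov's ideas~\cite{K99,K00}. Shaken Euler type schemes are used
in~\cite[Section~3.2]{JPR} and~\cite[Section~4.1]{PR}, with the same time step as
the scheme under study, and for a noise whose law does not depend on the state.
These are the works closest to ours. Lemma~\ref{lem-clt} is Lindeberg's
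replacement argument, with the Gaussian smoothing that Bolthausen~\cite{Bol} used
for martingales. The quadratic penalty in Theorem~\ref{th-lower} is a doubling of
variables as in~\cite{CL}, and the limit is identified by the argument of Barles
and Souganidis~\cite{BS}. Our contribution is the direct comparison of the two
schemes in Theorem~\ref{th-lower}, and the resulting shortening of the whole proof.

Section~\ref{sec-scheme} describes the scheme and establishes its monotonicity.
In Section~\ref{sec-chain}, we write it as a Markov chain and derive two
estimates from the moments of its noise. The error is estimated in
Section~\ref{sec-error}. We do not discuss the max-plus space discretization
of~\cite{AF}.

\section{The probabilistic time discretization of Akian and Fodjo}
\label{sec-scheme}

Let $h>0$ be such that $T/h$ is an integer, and put $\bT_h=\{0,h,\dots,T\}$ and
$\T_h=\bT_h\setminus\{T\}$. The parameters of the scheme are an integer $k\ge0$,
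the coefficients $\fu^m(x)\in\R^d$ and $\su^m(x)\in\R^{d\times d}$ of
uncontrolled diffusions, and vectors $g^\alpha(x)$ and matrices
$\Sigma^\alpha(x)$ with $d$ rows such that, for $\alpha=(m,u)$,
\begin{equation}\label{decomp}
f^\alpha=\fu^m+\su^m g^\alpha,\qquad
\sigma^\alpha(\sigma^\alpha)\tp
=\su^m\big(I+\Sigma^\alpha(\Sigma^\alpha)\tp\big)(\su^m)\tp .
\end{equation}
The following assumptions are in force in the whole paper.
\begin{itemize}
\item[\bf(A1)] The maps $\psi,f^\alpha,\sigma^\alpha,\delta^\alpha,\ell^\alpha$
are bounded and Lipschitz continuous on $\R^d$, uniformly in $\alpha$.
\item[\bf(B1)] The maps $\fu^m,\su^m,g^\alpha,\Sigma^\alpha$ are continuous in
$x$ and bounded uniformly in $\alpha$, and each matrix $\su^m(x)$ is invertible.
\item[\bf(B2)] We have $\tr(\Sigma^\alpha(\Sigma^\alpha)\tp)\le 4k+2$ and
$h\delta^\alpha\ge-1/2$ everywhere.
\end{itemize}
The last inequality holds for all $h$ if $\delta^\alpha\ge0$. Otherwise it asks
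that $h$ be small, as in~\cite{AF}. We do not need Assumption~(A2) of~\cite{AF},
on the approximation of $\mathcal U$ by finite sets. The letter $C$ and the
symbol $O(\cdot)$ refer to constants that depend only on $d$, $T$, $k$ and the
bounds in (A1) and (B1). In particular, no bound on $(\su^m)^{-1}$ is involved.
We denote by $|\cdot|$ the Euclidean norm and by $N$ a standard normal vector
of $\R^d$.

For a vector $g$, and a matrix $\Sigma$ with nonzero columns $\Sigma_j$, consider
the following functions of $z\in\R^d$:
\begin{align*}
\Po^1_g(z)&=2(g_+\cdot z_++g_-\cdot z_-),\\
\Po^2_\Sigma(z)&=\sum_j|\Sigma_j|^2\,p\Big(\frac{\Sigma_j\cdot z}{|\Sigma_j|}\Big),
\qquad p(\eta)=\frac1{4k+2}\Big(\frac{\eta^{4k+2}}{\EE[N_1^{4k+2}]}-1\Big),
\end{align*}
where positive and negative parts are taken entrywise. Evaluating all the
coefficients at $x$, and omitting their superscripts, we set
$\kappa=1+\sqrt h\,\EE[\Po^1_g(N)]$ and
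\begin{equation}\label{defT}
T_h^\alpha\phi(x)=\frac{h\ell+\EE\big[\phi(x+h\fu+\sqrt h\,\su N)\,\Po(N)\big]}
{\kappa+h\delta},\qquad \Po=1+\sqrt h\,\Po^1_g+\Po^2_\Sigma .
\end{equation}
With $T_h\phi=\sup_\alpha T_h^\alpha\phi$, the scheme is
\begin{equation}\label{scheme}
v^h(T,\cdot)=\psi,\qquad v^h(t,\cdot)=T_h\big(v^h(t+h,\cdot)\big),\quad t\in\T_h .
\end{equation}
It is also written in~\cite{AF} as $\sup_\alpha(a^\alpha-b^\alpha v^h(t,x))=0$,
where $a^\alpha$ and $b^\alpha$ are the numerator and the denominator
in~\eqref{defT} for $\phi=v^h(t+h,\cdot)$. This is the same equation, since
$b^\alpha$ lies between two positive constants.

\begin{lemma}\label{lem-mono}
The operator $T_h$ preserves the set of bounded lower semicontinuous functions,
and $|v^h|\le C$. Moreover, $(Q,s)=(T_h,h)$ satisfies, for all constants $c\ge0$,
\begin{equation}\label{mono}
\phi\le\phi'+c\implies Q\phi\le Q\phi'+(1+Cs)c .
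\end{equation}
In particular, $T_h$ is monotone.
\end{lemma}
\begin{proof}
We have $\Po^1_g\ge0$, $\Po^2_\Sigma\ge-\tr(\Sigma\Sigma\tp)/(4k+2)\ge-1$ and
$\EE[\Po^2_\Sigma(N)]=0$. So $\Po(N)$ is nonnegative with mean $\kappa\ge1$. As
$\kappa+h\delta\ge1/2$, we have $0<\kappa/(\kappa+h\delta)\le1+Ch$. This
gives~\eqref{mono} and $\|T_h\phi\|_\infty\le(1+Ch)\|\phi\|_\infty+Ch$, hence the
bound on $v^h$. Finally, $\Po(z)$ and $\kappa$ are continuous in $x$, so Fatou's
lemma, applied to $\phi+\|\phi\|_\infty$, shows that $T^\alpha_h$ preserves lower
semicontinuity. So does the supremum over $\alpha$.
\end{proof}

\section{Markov chain form of the scheme and its estimates}\label{sec-chain}

Let $\alpha\in\A$ and $0<s\le1$. We call \emph{$\alpha$-step of length $s$} an
operator of the form
\begin{equation}\label{step}
Q\phi(x)=s\hat\ell(x)+(1-s\hat\delta(x))\,
\EE\big[\phi\big(x+s\hat f(x)+\sqrt s\,\sigma^\alpha(x)\zeta\big)\big],
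\qquad\zeta\sim\nu_x,
\end{equation}
where $\hat\ell$, $\hat\delta$, $\hat f$ and the law $\nu_x$ are Borel in $x$,
$1-s\hat\delta\ge0$, and, for all $x$,
\begin{subequations}
\begin{gather}
|\hat\ell-\ell^\alpha|+|\hat\delta-\delta^\alpha|+|\hat f-f^\alpha|\le C\sqrt s,
\label{coef}\\
\EE[\zeta]=0,\qquad
\big|\EE[\zeta\zeta\tp]-I\big|+\big|\EE[\zeta^{\otimes3}]\big|\le C\sqrt s,\qquad
\EE|\zeta|^4\le C.\label{mom}
\end{gather}
\end{subequations}
The explicit weights will play no role after the next lemma.

\begin{lemma}\label{lem-step}
For $h\le1$, the operator $T_h^\alpha$ is an $\alpha$-step of length $h$.
\end{lemma}
\begin{proof}
Since $\EE[N_1^{4k+4}]=(4k+3)\EE[N_1^{4k+2}]$, we have $\EE[N_1^2p(N_1)]=1$, while
$\EE[p(N_1)]=0$. Hence $\EE[p(\theta\cdot N)NN\tp]=\theta\theta\tp$ for every unit
vector $\theta$. The law with density $1+\Po^2_\Sigma$ with respect to that of
$N$ is therefore symmetric, with covariance $I+\Sigma\Sigma\tp$ and a fourth
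moment bounded by $C$.

Let $Z$ have density $\Po/\kappa$ with respect to the law of $N$. Since
$\kappa=1+O(\sqrt h)$, its moments of order at most four differ from those of the
previous law by $O(\sqrt h)$. Moreover $\EE[\Po^1_g(N)N]=g_+-g_-=g$, so
$\EE[Z]=\sqrt h\,g/\kappa$. By~\eqref{decomp}, $\sigma$ is invertible and
$R=\sigma^{-1}\su$ satisfies $R(I+\Sigma\Sigma\tp)R\tp=I$. In particular
$|R|^2\le d$. Then~\eqref{step}, \eqref{coef} and~\eqref{mom} hold with
\[ \zeta=R(Z-\EE[Z]),\qquad \hat f=\fu+\frac{\su g}{\kappa},\qquad
\hat\ell=\frac{\ell}{\kappa+h\delta},\qquad
\hat\delta=\frac{\delta}{\kappa+h\delta}.\qedhere \]
\end{proof}

We now draw two consequences of the moment conditions. The first one is
consistency. For a function $\phi$ of $x$, or of $(t,x)$, put
$M_q(\phi)=1+\sum_{i=0}^q\|D^i\phi\|_\infty$, where $D$ acts on $x$.

\begin{lemma}\label{lem-cons}
Let $Q$ be an $\alpha$-step of length $s$. For smooth bounded functions $\phi(x)$
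and $w(t,x)$ with bounded derivatives, we have
$\|Q\phi-\phi\|_\infty\le CsM_2(\phi)$ and
\[ \big|Q\big(w(t+s,\cdot)\big)(x)-w(t,x)
-s\big(\partial_tw+\Ha^\alpha[w]\big)(t+s,x)\big|\le Cs\,E_s(w), \]
where $E_s(w)=\sqrt s\,M_2(w)+sM_4(w)+s\|\partial_t^2w\|_\infty$.
\end{lemma}
\begin{proof}
The increment $\Delta=s\hat f+\sqrt s\,\sigma^\alpha\zeta$ satisfies
\begin{gather*}
\EE[\Delta]=sf^\alpha+O(s^{3/2}),\qquad
\EE[\Delta\Delta\tp]=s\sigma^\alpha(\sigma^\alpha)\tp+O(s^{3/2}),\\
\big|\EE[\Delta^{\otimes3}]\big|+\EE|\Delta|^4=O(s^2).
\end{gather*}
Taylor's formula with a remainder of order two gives the first bound. With a
remainder of order four, and~\eqref{coef}, it gives
\[ Q\phi=\phi+s\Ha^\alpha[\phi]+O\big(s^{3/2}M_2(\phi)+s^2M_4(\phi)\big). \]
Take $\phi=w(t+s,\cdot)$, and expand $w(t,x)$ in time around $t+s$.
\end{proof}

The second consequence is that the accumulated noise is almost Gaussian, however
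$\nu_x$ depends on $x$.

\begin{lemma}\label{lem-clt}
Let $\zeta_0,\dots,\zeta_{J-1}$ be random vectors, independent of $N$, such that
the law of each one given the previous ones satisfies~\eqref{mom} with $s=h$. Put
$Z_j=\sqrt h\sum_{i<j}\zeta_i$. Let $r\ge\sqrt h$ be such that $V:=r^2+Jh\le2$.
Then, for every Lipschitz function $F$,
\[ \big|\EE[F(Z_J+rN)]-\EE[F(\sqrt V N)]\big|
\le C\Lip(F)\big(\sqrt{hV}+h/r\big). \]
\end{lemma}
\begin{proof}
Assume that $\Lip(F)=1$, and put $F_a(z)=\EE[F(z+\sqrt aN)]$ for $0<a\le2$.
Placing one derivative on $F$ and the others on the Gaussian density, we get
$\|D^qF_a\|_\infty\le Ca^{(1-q)/2}$ for $1\le q\le4$. Also
$F_{a+h}(z)=\EE[F_a(z+\sqrt hN)]$. Expanding $F_a$ around $Z_j$ with a remainder
of order four, and comparing the conditional moments of $\zeta_j$ with the moments
of $N$, we obtain
\[ \big|\EE[F_a(Z_{j+1})]-\EE[F_{a+h}(Z_j)]\big|
\le C\big(h^{3/2}a^{-1/2}+h^2a^{-3/2}\big). \]
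Take $a=V-(j+1)h$ and sum over $j<J$. The differences on the left add up to
$\EE[F_{r^2}(Z_J)]-F_V(0)$. Since $a\ge r^2\ge h$, the sum of the right hand sides
is at most
\[ C\int_{r^2}^V\big(\sqrt h\,a^{-1/2}+ha^{-3/2}\big)\,da
\le C\big(\sqrt{hV}+h/r\big).\qedhere \]
\end{proof}

\section{Error estimates for HJB equations}\label{sec-error}

Fix $\eps_0\in(0,1]$, depending only on the bound in (A1), such that
$\eps_0^4|\delta^\alpha|\le1/2$ everywhere. For $0<\eps\le\eps_0$, put
$\tau=\eps^4$. Given $\alpha\in\A$ and $e\in\R^d$, consider the Euler step
\begin{equation}\label{defS}
S^{\alpha,e}\phi(y)=\tau\bar\ell+(1-\tau\bar\delta)\,
\EE\big[\phi\big(y+\tau\bar f+\sqrt{(1+\eps^2)\tau}\;\bar\sigma N\big)\big],
\end{equation}
where $\bar\ell,\bar\delta,\bar f,\bar\sigma$ are the values of
$\ell^\alpha,\delta^\alpha,f^\alpha,\sigma^\alpha$ at $y+e$. Our auxiliary
scheme is
\[ S\phi=\sup_{\alpha\in\A,\ |e|\le\eps}S^{\alpha,e}\phi,\qquad
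U^\eps(t,\cdot)=S^{\lfloor(T-t)/\tau\rfloor}\psi,\quad -2\le t\le T, \]
where integer exponents denote iterates. Since $\eps^2=\sqrt\tau$, the operator
$S^{\alpha,0}$ is an $\alpha$-step of length $\tau$, with
$\zeta=\sqrt{1+\eps^2}\,N$. The other operators are its translates:
\begin{equation}\label{shift}
(S^{\alpha,e}\phi)(x-e)=S^{\alpha,0}\big(\phi(\cdot-e)\big)(x).
\end{equation}

\begin{lemma}\label{lem-reg}
Let $(Q,s)$ be either $(S,\tau)$, or $(T_h,h)$ with $h\le1$. For all integers
$0\le i,j\le(T+2)/s$, we have
\begin{equation}\label{time}
\|Q^i\psi-Q^j\psi\|_\infty\le C\sqrt{|i-j|s}.
\end{equation}
Moreover, $|U^\eps|\le C$, $\Lip(U^\eps(t,\cdot))\le C$, and
\begin{equation}\label{regU}
|U^\eps(t,x)-U^\eps(t',x')|\le C\big(|x-x'|+|t-t'|^{1/2}+\eps^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $Y$ and $Y'$ be the arguments of $\phi$ in~\eqref{defS} at two points $y$ and
$y'$, for the same $\alpha$, $e$ and $N$. By (A1), and since $N$ is centered,
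$\EE|Y-Y'|^2\le(1+C\tau)|y-y'|^2$. So $S$ preserves bounded Lipschitz functions, and
\begin{equation}\label{lip}
\Lip(S\phi)\le(1+C\tau)\Lip(\phi)+C\tau(1+\|\phi\|_\infty).
\end{equation}

Both operators satisfy~\eqref{mono}, so their iterates of order at most $(T+2)/s$
are $C$-Lipschitz for the sup-norm. Both satisfy
$\|Q\phi-\phi\|_\infty\le CsM_2(\phi)$, by Lemma~\ref{lem-cons} and~\eqref{shift}.
For $i\neq j$, mollify $\psi$ at the scale $\eta=\sqrt{|i-j|s}$. This gives $\phi$
with $\|\phi-\psi\|_\infty\le C\eta$ and $M_2(\phi)\le C/\eta$. Summing the
differences $Q^n(Q\phi)-Q^n\phi$, we get
$\|Q^i\phi-Q^j\phi\|_\infty\le C|i-j|s/\eta=C\eta$, and~\eqref{time} follows.

Taking $j=0$ bounds $U^\eps$. Then~\eqref{lip} bounds its Lipschitz constant in
$x$, and~\eqref{time} gives~\eqref{regU}.
\end{proof}

\begin{theorem}\label{th-upper}
If $\eps\le\eps_0$ and $h\le\eps^4$, then $v^h\le U^\eps+C\eps$ on
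$\bT_h\times\R^d$.
\end{theorem}
\begin{proof}
Let $\rho$ be a smooth probability density with compact support in
$(0,1)\times\{|e|<1\}$. For $-1\le t\le T$, put
\[ w(t,x)=\iint U^\eps(t-\eps^2\theta,x-\eps e)\,\rho(\theta,e)\,d\theta\,de . \]
By~\eqref{regU}, the values of $U^\eps$ in this integral are within $C\eps$ of
$U^\eps(t,x)$. As the derivatives of $\rho$ have zero integral, we deduce
\[ |w-U^\eps|\le C\eps,\qquad M_2(w)\le C\eps^{-1},\qquad
M_4(w)+\|\partial_t^2w\|_\infty\le C\eps^{-3}. \]
Hence $E_s(w)\le C\eps$ for all $s\le\eps^4$.

For $t\le T-\tau$ we have $U^\eps(t,\cdot)=S(U^\eps(t+\tau,\cdot))$. So,
by~\eqref{shift},
\[ U^\eps(t,x-e)\ge S^{\alpha,0}\big(U^\eps(t+\tau,\cdot-e)\big)(x)
\qquad\text{for }\alpha\in\A,\ |e|\le\eps. \]
Since $S^{\alpha,0}$ is affine, averaging gives
$w(t,\cdot)\ge S^{\alpha,0}(w(t+\tau,\cdot))$ for $-\tau\le t\le T-\tau$.
Lemma~\ref{lem-cons}, applied to $S^{\alpha,0}$, shows that
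$\partial_tw+\Ha^\alpha[w]\le C\eps$ on $[0,T]\times\R^d$ for all $\alpha$. The
same lemma, applied to $T_h^\alpha$, then yields
\[ T_h\big(w(t+h,\cdot)\big)\le w(t,\cdot)+Ch\eps,\qquad t\in\T_h . \]
As $v^h(T,\cdot)\le w(T,\cdot)+C\eps$, a backward induction using~\eqref{mono}
gives $v^h\le w+C\eps$.
\end{proof}

\begin{theorem}\label{th-lower}
If $\eps\le\eps_0$ and $h\le\eps^8$, then $U^\eps\le v^h+C\eps$ on
$\bT_h\times\R^d$.
\end{theorem}
\begin{proof}
We compare one step of $S$ with $J=\lfloor\tau/h\rfloor$ steps of $T_h$. Note that
$0\le\tau-Jh\le h\le\tau^2$. Put $\Lambda(x,y)=\eps^2+|x-y|^2$. We claim that, for
$n\tau\le T$,
\begin{equation}\label{double}
S^n\psi(y)-T_h^{nJ}\psi(x)\le K_n\,\Lambda(x,y)/\eps
\qquad\text{for all }x,y\in\R^d,
\end{equation}
with $K_0=\Lip(\psi)$ and $K_{n+1}=(1+C\tau)K_n+C\tau$, so that the $K_n$ are
bounded by a constant.

The claim implies the theorem. Indeed, let $t=T-ih\in\bT_h$ and
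$n=\lfloor ih/\tau\rfloor$. Then $U^\eps(t,\cdot)=S^n\psi$,
$v^h(t,\cdot)=T_h^i\psi$ and $0\le(i-nJ)h\le\tau+nh\le(1+T)\tau$. It suffices to
take $x=y$ in~\eqref{double} and to use~\eqref{time}.

For $n=0$, \eqref{double} holds since $\eps|x-y|\le\Lambda(x,y)$. Assume it for
$n$, and put $\phi=S^n\psi$ and $\chi=T_h^{nJ}\psi$. By Lemmas~\ref{lem-reg}
and~\ref{lem-mono}, $\Lip(\phi)\le C$ and $|\chi|\le C$. Fix $x$, $y$, $\alpha$
and $|e|\le\eps$. Write $\Lambda=\Lambda(x,y)$, and keep the notation
of~\eqref{defS}.

Consider the Markov chain of the $\alpha$-step $T_h^\alpha$, that is
\[ X_0=x,\qquad X_{j+1}=X_j+h\hat f(X_j)+\sqrt h\,\sigma^\alpha(X_j)\zeta_j, \]
where $\zeta_j$ has law $\nu_{X_j}$ given $\zeta_0,\dots,\zeta_{j-1}$. We drive
the Euler step by the same noise, and supply the missing variance by an
independent $N$:
\[ Y=y+\tau\bar f+\bar\sigma\Big(\sqrt h\sum_{j<J}\zeta_j+rN\Big),\qquad
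r^2=(1+\eps^2)\tau-Jh\in[\eps^2\tau,2\eps^2\tau]. \]
For $j\le J$, we have $\EE|X_j-x|^2\le C\tau$, hence
$\EE|X_j-(y+e)|^2\le C\Lambda$. By (A1) and~\eqref{coef}, it follows that
\begin{equation}\label{freeze}
\Delta_q:=h\sum_{j<J}\hat q(X_j)-\tau\bar q\quad\text{satisfies}\quad
\EE|\Delta_q|^2\le C\tau^2\Lambda,\qquad q=f,\delta,\ell .
\end{equation}
We need three estimates.

(i) \emph{The Euler step.} Apply Lemma~\ref{lem-clt} to
$F(z)=\phi(y+\tau\bar f+\bar\sigma z)$, with $V=(1+\eps^2)\tau$. Since
$h\le\eps^8$ and $r\ge\eps^3$, the error is at most $C\eps^5=C\tau\eps$. So
\[ S^{\alpha,e}\phi(y)\le\tau\bar\ell+(1-\tau\bar\delta)\,\EE[\phi(Y)]+C\tau\eps . \]

(ii) \emph{The $J$ steps of the scheme.} Put
$\Pi_j=\prod_{i<j}(1-h\hat\delta(X_i))$. Then $\Pi_j=1+O(\tau)$ for $j\le J$, and
$\Pi_J=1-\tau\bar\delta-\Delta_\delta+O(\tau^2)$. By monotonicity
and~\eqref{freeze},
\begin{align*}
T_h^J\chi(x)\ge(T_h^\alpha)^J\chi(x)
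&=\EE\Big[h\sum_{j<J}\Pi_j\hat\ell(X_j)+\Pi_J\,\chi(X_J)\Big]\\
&\ge\tau\bar\ell+(1-\tau\bar\delta)\,\EE[\chi(X_J)]-C\tau\sqrt\Lambda .
\end{align*}

(iii) \emph{The distance between the end points.} We have
$X_J-Y=x-y+\Delta_f+G$, where
\[ G=\sqrt h\sum_{j<J}\big(\sigma^\alpha(X_j)-\bar\sigma\big)\zeta_j-r\bar\sigma N . \]
The terms of $G$ are centered and orthogonal in $L^2$, so $\EE[G]=0$ and
$\EE|G|^2\le C\tau\Lambda$. Expanding the square, and using~\eqref{freeze} and
$|x-y|\le\sqrt\Lambda$, we get
\[ \EE[\Lambda(X_J,Y)]=\Lambda+2(x-y)\cdot\EE[\Delta_f]+\EE|\Delta_f+G|^2
\le(1+C\tau)\Lambda . \]

Subtract (ii) from (i), then apply~\eqref{double} at $(X_J,Y)$, and (iii). Since
$0\le1-\tau\bar\delta\le1+C\tau$ and $\eps\le\sqrt\Lambda\le\Lambda/\eps$, we obtain
\begin{align*}
S^{\alpha,e}\phi(y)-T_h^J\chi(x)
&\le(1-\tau\bar\delta)\,\EE[\phi(Y)-\chi(X_J)]+C\tau\sqrt\Lambda\\
&\le\big((1+C\tau)K_n+C\tau\big)\Lambda/\eps ,
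\end{align*}
where $C$ does not depend on $K_n$. The supremum over $\alpha$ and $e$
gives~\eqref{double} for $n+1$.
\end{proof}

The two theorems combine into the announced estimate.

\begin{corollary}\label{cor-main}
Assume {\rm(A1)}, {\rm(B1)} and {\rm(B2)}. Let $v$ be the unique bounded
continuous viscosity solution of~\eqref{HJB}, and $v^h$ the solution
of~\eqref{scheme}. Then
\[ -Ch^{1/8}\le(v^h-v)(t,x)\le Ch^{1/4}\qquad
\text{for all }(t,x)\in\bT_h\times\R^d . \]
In particular, \eqref{AFbound} holds.
\end{corollary}
\begin{proof}
Let $\eps'\le\eps\le\eps_0$. Theorems~\ref{th-upper} and~\ref{th-lower}, used with
any time step $h'\le(\eps')^8$, give $|U^\eps-U^{\eps'}|\le C\eps$ on
$\bT_{h'}\times\R^d$, hence on $[0,T]\times\R^d$ by~\eqref{regU}. So $U^\eps$
converges uniformly, as $\eps\to0$, to a function $\bar v$ such that
$|U^\eps-\bar v|\le C\eps$. By Lemma~\ref{lem-reg}, $\bar v$ is bounded and
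continuous, and $\bar v(T,\cdot)=\psi$.

For $h\le\eps_0^8$, take $\eps=h^{1/4}$ in Theorem~\ref{th-upper} and
$\eps=h^{1/8}$ in Theorem~\ref{th-lower}. This gives the stated bounds with
$\bar v$ in place of $v$. For $h>\eps_0^8$, they hold because $v^h$ and $\bar v$
are bounded.

It remains to check that $\bar v$ is a viscosity solution of~\eqref{HJB}. Let $w$
be a smooth function such that $\bar v-w$ has a local maximum, equal to $0$, at
$(t_0,x_0)$ with $t_0<T$. Since $\bar v$ is bounded, we may assume, as usual, that
$w$ and its derivatives are bounded, that the maximum is global, and that every
maximizing sequence tends to $(t_0,x_0)$. Let $c_h$ be the supremum of $v^h-w$ on
$\bT_h\times\R^d$, and let $(t_h,x_h)$ attain it up to $h^2$. By uniform
convergence, $c_h\to0$ and $(t_h,x_h)\to(t_0,x_0)$ as $h\to0$. With $w_h=w+c_h$,
monotonicity gives, for $h$ small,
\[ w_h(t_h,x_h)-h^2\le v^h(t_h,x_h)\le T_h\big(w_h(t_h+h,\cdot)\big)(x_h). \]
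By Lemma~\ref{lem-cons},
$(\partial_tw_h+\Ha[w_h])(t_h+h,x_h)\ge-h-CE_h(w_h)$. Using (A1) to pass to the
limit, we get $(\partial_tw+\Ha[w])(t_0,x_0)\ge0$. Local minima are treated in the
same way, with reversed inequalities. Hence $\bar v=v$ by uniqueness.
\end{proof}

\end{document}
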